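# Sharp Limits on Causal Inference with Unrestricted Potential Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few treated units, Bai and Wang (2026) obtain inference on systematic causal effects by assuming that the policy moves the $r$ factors through an affine map. We ask how small a confidence ball for a unit's path of effects can be when this restriction is true, but coverage must hold without it. We assume strong factors in $n_1\to\infty$ controls, errors independent across units, comparable pre- and post-treatment lengths, and $n_0=o(T_1)$ treated units observed for $T_1$ post-treatment periods. Optimality is established under independent normal errors. The radius cannot shrink if $n_0\le r$. If $n_0\ge r+1$ and the treated loadings are regular, it is at least of order $n_0^{-1/2}T_1^{-1/4}$. When this term dominates the usual estimation error, we find and attain the best limiting distribution of the radius. The usual order of accuracy survives if and only if $n_0$ is at least of order $\min(n_1,T_1)/\sqrt{T_1}$. If the policy may create new pervasive factors, $n_0\to\infty$ and $\sqrt{n_0T_1}/n_1\to0$, the optimal order is $(n_0T_1)^{-1/4}$, again with a sharp constant.

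## 1. Introduction

Panel methods for policy evaluation usually subtract an imputed counterfactual from a realized outcome, which leaves the unit's idiosyncratic error in the estimate. Bai and Wang (2026) remove this error by giving both potential outcomes a factor structure and targeting the difference of their common components. They also let the policy change the factors. With many treated units, they estimate the new factors by principal components. With few, they require

$$f_t(1)=Af_t(0)+\Delta. \tag{1.1}$$

Under (1.1), even one treated unit gives an error of order $b=(n_1^{-1}+T_1^{-1})^{1/2}$. Here $n_1$ is the number of controls, $T_1$ is the number of post-treatment periods, and the pre-treatment period has comparable length.

Economic reasoning seldom delivers (1.1). One would prefer a procedure that is valid for every path $f_t(1)$ and precise when (1.1) happens to hold. This paper determines how precise such a procedure can be.

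We study confidence balls for the path of effects of one treated unit. The model has $r$ factors that are strong among the controls, errors that are independent across units, and $n_0=o(T_1)$ treated units. Error variances are unknown and may change with treatment. All lower bounds, and hence all optimality statements, refer to models that satisfy (1.1) and have independent normal errors.

There are three results. The first is an exact bound. With $n_0\le r$, no valid ball shrinks. With $n_0\ge r+1$ and regular treated loadings, the radius for unit $i$ is asymptotically no smaller in distribution than

$$\sigma_i\Big(\frac{2G_i}{T_1}\Big)^{1/4}(Z+z_{1-\delta})_+^{1/2},\qquad G_i=\big[(I-P\circ P)^{-1}\big]_{ii}-1. \tag{1.2}$$

Here $Z$ is standard normal, $1-\delta$ is the confidence level, $\sigma_i^2$ is the error variance, $P$ projects onto the standardized treated loadings, and $\circ$ is the entrywise product. For fixed $n_0$, regularity holds whenever any $r$ treated loading vectors are linearly independent and $A$ is nonsingular. We attain (1.2) when it dominates $b$. Our ball is centered at the Bai–Wang estimator, and its coverage needs neither normality nor regular loadings.

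The second result gives the number of treated units that can replace (1.1). For regular loadings, (1.2) has order $n_0^{-1/2}T_1^{-1/4}$. A radius of order $b$ is attainable if and only if $n_0$ is at least of order $\min(n_1,T_1)/\sqrt{T_1}$. When $n_1\asymp T_1$, the threshold is $\sqrt{T_1}$. The unrestricted theory of Bai and Wang takes $n_0$ proportional to $n_1$.

The third result lets the policy create new factors whose loadings are spread over the treated units. For normal errors, $n_0\to\infty$ and $\sqrt{n_0T_1}/n_1\to0$, the optimal radius has the larger order $(n_0T_1)^{-1/4}$, and we find its constant.

Section 2 sets out the model and reviews related work. Section 3 states the lower bounds, and Section 4 constructs the confidence ball. Section 5 treats new factors, and Section 6 concludes. The Appendix contains the formal assumptions and all proofs.

## 2. Modeling the Potential Factors

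Units $j\le n_0$ are treated during $\mathcal T_1=\{T_0+1,\dots,T\}$, which has length $T_1$. The other $n_1$ units are never treated. Potential outcomes are

$$Y_{jt}(d)=C_{jt}(d)+\varepsilon_{jt}(d),\qquad C_{jt}(d)=a_j(d)+\lambda_j(d)'f_t(d),\qquad d=0,1.$$

The number of factors $r$ is fixed and known. Factors and loadings are nonrandom, and there are no covariates. Limits are taken with

$$T_0\asymp T_1\to\infty,\qquad n_1\to\infty,\qquad n_0=o(T_1), \tag{2.1}$$

so $n_0$ may be fixed. For a treated unit $i$, the target is the path $\tau^*=(\tau^*_{it})_{t\in\mathcal T_1}$, where $\tau^*_{it}=C_{it}(1)-C_{it}(0)$. Distances are measured by $\|x\|_T=(T_1^{-1}\sum_{t\in\mathcal T_1}x_t^2)^{1/2}$.

Assumptions A.1 and A.2 require strong control factors, errors independent across units, bounded fourth moments and weak serial dependence. Their bounds are expressed through a constant $M$. They place no restriction on $a_j(1)$, $\lambda_j(1)$ or $f_t(1)$. Let $\sigma_j^2$ be the average post-treatment error variance of treated unit $j$. We use three nested classes.

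- $\mathcal P$ contains all models that satisfy the two assumptions.
- $\mathcal P_I\subset\mathcal P$ requires each treated unit's post-treatment errors to be independent over time, with constant variance.
- $\mathcal P_N\subset\mathcal P_I$ requires all errors to be independent and normal.

Fix $\delta\in(0,1/2)$. A ball with data-dependent center $\tilde\tau$ and radius $\tilde R$ is *honest* over a class $\mathcal C$ if

$$\liminf\ \inf_{\mathcal C}\ \Pr\big(\|\tilde\tau-\tau^*\|_T\le\tilde R\big)\ge1-\delta.$$

A model is *affine* if it satisfies (1.1). In that case $C_{jt}(1)=\tilde a_j+\gamma_j'f_t(0)$, with $\gamma_j=A'\lambda_j(1)$. Let $\Sigma_f$ be the sample covariance matrix of $f_t(0)$ over $\mathcal T_1$, and let $\Gamma$ be the $n_0\times r$ matrix with rows $\gamma_j'\Sigma_f^{1/2}/\sigma_j$. Write $P$ for the orthogonal projection onto its columns and $h_j=P_{jj}$ for the leverages. For $\kappa>0$, consider the condition

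$$\mathrm R(\kappa):\qquad \lambda_{\min}(\Gamma'\Gamma)\ge\kappa n_0,\qquad \max_jh_j\le1-\kappa,\qquad \kappa\le n_0h_i\le1/\kappa.$$

A sequence of affine models is *regular* if $\max_j\|\gamma_j\|\le M$ and $\mathrm R(\kappa)$ holds for some fixed $\kappa$. Since $\sum_jh_j=r$, this requires $n_0\ge r+1$. Conversely, a fixed $\Gamma$ with $n_0\ge r+1$ satisfies $\mathrm R(\kappa)$ for small $\kappa$ if any $r$ of its rows are linearly independent.

A *normal benchmark* is a sequence of affine models in $\mathcal P_N$ with $\min_j\sigma_j^2\ge2/M$. We write $\mathbb P_0$ for its law.

### 2.1 Relationship with Causal Factor Models

Xiong and Pelger (2023) test for treatment effects in common components. Yan and Wainwright (2024) give instance-optimal intervals for the untreated common component. Andreou, Gagliardini, Ghysels and Rubin (2019) test whether two large groups share factors. Our question concerns the treated common component when the treated group may be too small to estimate its factors.

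Honest inference in factor panels has been studied for weak factors (Armstrong, Weidner and Zeleneev, 2022; Freeman, 2026) and for errors in the counterfactual (Alexopoulos, 2026; Spruk, 2026). Here the counterfactual is well estimated, and the uncertainty concerns what the policy does to the factors.

### 2.2 Relationship with Honest Confidence Balls

The exponent $1/4$ for a single series with known variance is due to Li (1989). Building a ball from an estimate of the loss is also classical; see Beran and Dümbgen (1998). Baraud (2004) shows that an unknown variance prevents the radius from shrinking. In our problem every variance is unknown, and the information comes from dependence between treated units. To our knowledge, the constant in (1.2), its attainment and the thresholds in $n_0$ are new.

Coverage on average over coordinates is studied by Cai, Low and Ma (2014) and by Armstrong, Kolesár and Plagborg-Møller (2022). The obstacle to adaptation at a single coordinate goes back to Low (1997).

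### 2.3 Relationship with Factor Analysis

Removing unknown variances through quadratic forms and entrywise squares of projections is an idea from variance-component estimation (Rao, 1970; Kline, Saggio and Sølvsten, 2020). A contraction like the one in our Lemma 1 underlies the heteroskedastic principal components of Zhang, Cai and Wu (2022).

The identification condition of Anderson and Rubin (1956) needs $2r+1$ series. We need $r+1$ because regression on the control factors reveals the treated loading space. Section 5 uses the spectral transition of Baik, Ben Arous and Péché (2005) and the contiguity below it (Onatski, Moreira and Hallin, 2013; Perry, Wein, Bandeira and Moitra, 2018).

## 3. Lower Bounds for the Systematic Effect

### 3.1 Confidence Balls

When $\max_jh_j<1$, define $G_i$ by (1.2) and set $s=(2G_i/T_1)^{1/2}$. Let $\Phi$ be the standard normal distribution function and $z_{1-\delta}=\Phi^{-1}(1-\delta)$.

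**Proposition 3.1.** *Let $(\tilde\tau,\tilde R)$ be honest over $\mathcal P_N$, and let $\mathbb P_0$ be a normal benchmark.*

*(a) If $n_0\le r$ or $h_i=1$, then $\limsup\mathbb P_0(\tilde R\le c\sigma_i)\le\delta$ for every $c<1/2$.*

*(b) If $h_i>0$ and $\max_jh_j\le1-\kappa$ for a fixed $\kappa>0$, then for every $x>0$,*

$$\limsup\ \mathbb P_0\big(\tilde R^2\le x\sigma_i^2s\big)\le\Phi(x-z_{1-\delta}).$$

The center is arbitrary, and the procedure may be designed with knowledge of the benchmark. Part (a) is Baraud's phenomenon and is included to mark the boundary. Part (b) is the main lower bound.

Lemma 1 shows that $h_i^2\le G_i\le h_i^2/\kappa$. Hence $s^{1/2}\asymp n_0^{-1/2}T_1^{-1/4}$ for regular loadings. For example, with one factor and equal standardized loadings, $P\circ P=\mathbf 1\mathbf 1'/n_0^2$ and $G_i=1/\{n_0(n_0-1)\}$.

**Remark 1.** Part (a) uses the possibility that treatment changes error variances. The order in part (b) does not. If all variances are known, the bound holds with $h_i^2$ in place of $G_i$; see Appendix B.

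### 3.2 Confidence Intervals

Applied work usually reports an interval $I_t$ for each date. The *average coverage* of such intervals is $T_1^{-1}\sum_t\Pr(\tau^*_{it}\in I_t)$.

**Proposition 3.2.** *Let $\mathbb P_0$ be a regular normal benchmark.*

*(a) If the average length of the intervals is $o_p(n_0^{-1/2}T_1^{-1/4})$ under $\mathbb P_0$, then their average coverage tends to zero along some sequence in $\mathcal P_N$.*

*(b) If the interval for a given date has length $o_p(n_0^{-1/2})$ under $\mathbb P_0$, then its coverage tends to zero along some sequence in $\mathcal P_N$.*

Suppose that $n_0$ is fixed and that $\sqrt T/n_1\to0$, as Bai and Wang assume. Then $b=o(T_1^{-1/4})$, so part (a) applies to intervals of order $b$. The proof uses a mixture of alternatives whose total variation distance from $\mathbb P_0$ tends to zero. No specification test can detect that mixture.

Part (b) explains why we study the path. Coverage at a prescribed date, for every factor path, permits no improvement on the order $n_0^{-1/2}$.

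## 4. Estimation and Inference

### 4.1 Construction of the Ball

For a projection $P$ with all leverages below one and a vector $p$, define

$$J(P,p)=P\operatorname{diag}\{(I-P\circ P)^{-1}p\}P. \tag{4.1}$$

Let $B(P,p)$ be this matrix with its diagonal set to zero. Lemma 1 shows that

$$P\,B(P,p)\,P=P\operatorname{diag}(p)P.$$

A quadratic form in $B$ therefore has two useful properties. Its mean does not involve the error variances, because the diagonal is zero. On the loading space, it equals the sum of squares with weights $p$.

Choose $\kappa>0$, a critical value $z>0$ and a sequence $\ell\ge1$.

*Step 1.* Extract $r$ principal components $\hat f_t$ from the demeaned control panel. Regress $Y_{it}$ on $(1,\hat f_t)$ before and after treatment. Let $\hat\tau$ be the difference of the two fitted functions on $\mathcal T_1$. This is the Bai–Wang estimator.

*Step 2.* Run the post-treatment regression for every treated unit, after standardizing $\hat f_t$ to have mean zero and identity covariance on $\mathcal T_1$. Let $\hat v_j$ be the mean squared residual and $\hat\Omega$ the correlation matrix of the residuals. Let row $j$ of $\hat\Gamma$ be unit $j$'s slope vector divided by $\hat v_j^{1/2}$, and let $\hat P$ project onto the columns of $\hat\Gamma$.

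*Step 3.* Check whether $\hat\Gamma$ is well defined and satisfies $\mathrm R(\kappa)$. If so, let $e_i$ be the $i$th coordinate vector, put $\eta=T_1^{-1/4}$, and compute

$$\hat B=B(\hat P,\ e_i+\eta\mathbf 1/n_0),\qquad \hat q=\operatorname{tr}(\hat B\hat\Omega),\qquad \hat s=(2/T_1)^{1/2}\|\hat B\|_F,$$

$$\hat R=\hat v_i^{1/2}\big\{(\hat q+z\hat s)_+^{1/2}+\ell b\big\}. \tag{4.2}$$

If the check fails, set $\hat R=\hat v_i^{1/2}(1+\ell b)$.

The statistic $\hat q$ estimates the share of unit $i$'s residual variance that is systematic. The term in $\eta$ protects against large changes in factor directions on which unit $i$ hardly loads. Such changes would otherwise be amplified by the error in $\hat P$.

### 4.2 Coverage and Optimality

**Proposition 4.1.** *Suppose that (2.1) holds and $\ell\to\infty$.*

*(a) With $z=z_{1-\delta}$, the ball $(\hat\tau,\hat R)$ is honest over $\mathcal P_I$. With $z=M/\sqrt\delta$, it is honest over $\mathcal P$.*

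*(b) Along regular affine models in $\mathcal P$ that satisfy $\mathrm R(2\kappa)$,*

$$\hat R=O_p\big(n_0^{-1/2}T_1^{-1/4}+\ell b\big).$$

*(c) If those models lie in $\mathcal P_I$ and $\ell^2b^2=o(s)$, then*

$$\hat R^2/(\sigma_i^2s)\Rightarrow(Z+z)_+.$$

For $z=z_{1-\delta}$, the limit in (c) has distribution function $\Phi(x-z_{1-\delta})$ at $x>0$. It therefore attains Proposition 3.1(b) at every $x$ simultaneously. A suitable $\ell$ exists whenever $b^2=o(s)$. For fixed $n_0$, this is the familiar condition $\sqrt T/n_1\to0$.

**Remark 2.** Whenever the ball covers, Markov's inequality shows that the intervals $\hat\tau_t\pm\hat R/\sqrt\alpha$ contain $\tau^*_{it}$ on a fraction at least $1-\alpha$ of the dates. Their limiting average coverage is thus at least $(1-\alpha)(1-\delta)$. Under the conditions of part (c), their length has the order in Proposition 3.2(a).

### 4.3 The Required Number of Treated Units

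**Proposition 4.2.** *Suppose that (2.1) holds, and let $\mathbb P_0$ be a regular normal benchmark. A ball that is honest over $\mathcal P$ and has radius $O_p(b)$ under $\mathbb P_0$ exists if and only if*

$$\liminf\ \frac{n_0\sqrt{T_1}}{\min(n_1,T_1)}>0.$$

*The same holds with $\mathcal P_I$ or $\mathcal P_N$ in place of $\mathcal P$.*

The ball used for sufficiency is (4.2) with a large constant $\ell$, which depends on $M$.

## 5. Extension to New Factors

So far the treated units have had $r$ factors under both treatment states. A policy may also expose them to shocks that the controls never experience. The loadings on such shocks cannot be learned from the control factors.

Fix a known $K\ge1$. Let $\mathcal P_K$ have the untreated structure and the errors of $\mathcal P_N$, but let

$$C_{jt}(1)=\tilde a_j+\gamma_j'f_t(0)+\sigma_jw_{jt},\qquad \|\gamma_j\|\le M,\qquad j\le n_0.$$

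The vectors $w_t\in\mathbb R^{n_0}$ are arbitrary elements of one unknown subspace whose leverages are all at most $K/n_0$. This subspace has dimension at most $K$. The leverage bound expresses that the new factors are pervasive among treated units. Put

$$R_K=\sigma_i\sqrt K\,(n_0T_1)^{-1/4}.$$

**Proposition 5.1.** *Suppose that (2.1) holds, $n_0\to\infty$ and $\sqrt{n_0T_1}/n_1\to0$.*

*(a) For every $c>1$, there is a ball whose coverage tends to one uniformly over $\mathcal P_K$ and for which $\Pr(\tilde R\le cR_K)\to1$ along every sequence in $\mathcal P_K$ with $w_t\equiv0$.*

*(b) For $c<1$, no ball that is honest over $\mathcal P_K$ has $\Pr(\tilde R\le cR_K)\to1$ along any such sequence.*

The ball in (a) is centered at $\hat\tau$, and its radius is selected using the largest eigenvalue of $\hat\Omega$. Under the stated conditions, $b=o(R_K)$ and $R_K=o(n_0^{-1/2})$. The data can still certify an error below $n_0^{-1/2}$, but not an error of order $b$.

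## 6. Conclusion

With normal errors and regular loadings, $r+1$ treated units are the minimum needed for a shrinking confidence ball without the affine restriction. The cost of dropping the restriction is given by (1.2). It ceases to affect the order of accuracy once $n_0$ reaches the order $\min(n_1,T_1)/\sqrt{T_1}$. Allowing new factors raises the cost.

These results are asymptotic. They concern the radius at models where the restriction holds, and they rely on independence across units. Under serial dependence we attain the same order but do not determine the best constant. We have not studied the finite-sample choice of $\ell$ and $\kappa$.

## Appendix A. Assumptions and Preliminary Lemmas

### A.1 Notation

Write $n=n_0$, $m=T_1$ and $\mathcal T_0=\{1,\dots,T_0\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\langle X,Y\rangle=\operatorname{tr}(X'Y)$, and $\operatorname{Diag}(X)$ is the diagonal part of $X$. Constants implicit in $\lesssim$ do not depend on the sample sizes.

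We abbreviate "with probability approaching one" to wpa1. Uniform statements are proved along arbitrary sequences of models, so we may pass to subsequences.

### A.2 Assumptions

**Assumption A.1** (Untreated factor structure). Let $x_t=(1,f_t(0)')'$. The eigenvalues of $T_d^{-1}\sum_{t\in\mathcal T_d}x_tx_t'$, for $d=0,1$, and of $n_1^{-1}\sum_{k>n_0}\lambda_k(0)\lambda_k(0)'$ lie in $[1/M,M]$. Also, $|a_i(0)|+\|\lambda_i(0)\|\le M$.

**Assumption A.2** (Errors). Let $\varepsilon_{jt}$ be the error in the observed outcome. The series $(\varepsilon_{jt})_{t\le T}$ are independent across $j$. Each has mean zero, fourth moments at most $M$, and a covariance matrix of norm at most $M$. For $j\le n_0$,

$$\sigma_j^2=\frac1m\sum_{t\in\mathcal T_1}\mathbb E\varepsilon_{jt}^2\ge\frac1M,\qquad \operatorname{Var}\Big(\sum_{t\in\mathcal T_1}\varepsilon_{jt}^2\Big)\le Mm.$$

### A.3 Two Lemmas

**Lemma 1** (The weighting matrix). *Let $P$ be an orthogonal projection of rank at most $r$ with $\max_jh_j\le1-\kappa$. Let $p$ have nonnegative entries, and write $J=J(P,p)$ and $B=B(P,p)$.*

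*(a) $J\succeq0$, $PBP=P\operatorname{diag}(p)P$, and $\|J\|_F\lesssim\|P\operatorname{diag}(p)P\|_F$.*

*(b) $h_i^2\le G_i\le h_i^2/\kappa$. If $p=e_i$, then $J_{ii}=\|B\|_F^2=G_i$.*

*(c) Let $p=e_i+\eta\mathbf 1/n$ with $\eta\le1$, and let $h_i\le1/(\kappa n)$. Then $\big|\|B\|_F-G_i^{1/2}\big|\lesssim\eta/n$. If another orthogonal projection satisfies*

$$\|\tilde P-P\|_F+\sqrt n\,\|(\tilde P-P)e_i\|\le\epsilon\le\kappa/2,$$

*then $\|B(\tilde P,p)-B\|_F\lesssim\epsilon/n$.*

*Proof.* The matrix $N=P\circ P$ is positive semidefinite, has nonnegative entries, and has row sums $h_j$. Hence $\|N\|\le1-\kappa$ and

$$N\preceq(I-N)^{-1}-I=\sum_{k\ge1}N^k\preceq N/\kappa. \tag{A.1}$$

This gives the bounds on $G_i$. It also shows that $g=(I-N)^{-1}p$ has nonnegative entries, so $J\succeq0$.

The diagonal of $J$ is $Ng=g-p$. Therefore $PBP=J-P\operatorname{diag}(g-p)P=P\operatorname{diag}(p)P$, and

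$$\|B\|_F^2=\langle B,J\rangle=\langle PBP,\operatorname{diag}(g)\rangle=p'Ng=p'\{(I-N)^{-1}-I\}p. \tag{A.2}$$

This proves (b).

Let $\mathcal L(X)=P\operatorname{Diag}(X)P$. Since $\|P\operatorname{diag}(y)P\|_F^2=y'Ny$, the map $\mathcal L$ has norm at most $\sqrt{1-\kappa}$ for the Frobenius norm. Moreover, $(I-\mathcal L)J=P\operatorname{diag}(p)P$. This completes (a).

By (A.2), $\|B(P,p)\|_F$ is a seminorm in $p$. By (A.1), its value at $\mathbf 1$ is at most $\sqrt{r/\kappa}$. The first claim in (c) follows.

For the second claim, use tildes for objects built from $\tilde P$, whose leverages are at most $1-\kappa/2$. We have

$$(I-\tilde{\mathcal L})(\tilde J-J)=\tilde Pe_ie_i'\tilde P-Pe_ie_i'P+\frac\eta n(\tilde P-P)+(\tilde{\mathcal L}-\mathcal L)J.$$

The right side has Frobenius norm $\lesssim\epsilon/n$, because $\|Pe_i\|\lesssim n^{-1/2}$, $\|J\|_F\lesssim1/n$ and $\|\tilde{\mathcal L}-\mathcal L\|\le2\epsilon$. Invert $I-\tilde{\mathcal L}$ and delete the diagonal. ∎

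**Lemma 2** (Posterior spread). *Let $\mathbb Q$ be a mixture of models in a class over which $(\tilde\tau,\tilde R)$ is honest. Suppose that, given the data and possibly further variables, the $\tau^*_{it}$ are independent normal with a common nonrandom variance $\nu>0$. Then $\limsup\mathbb Q(\tilde R^2\le c\nu)\le\delta$ for every $c<1$.*

*Proof.* A ball of given radius has the largest probability under a spherical normal law when it is centered at the mean. Thus the probability that the ball covers and $\tilde R^2\le c\nu$ is at most $\Pr(\chi^2_m\le cm)\to0$. The probability that it fails to cover is at most $\delta+o(1)$. ∎

## Appendix B. Proofs of Propositions 3.1 and 3.2

For $t\in\mathcal T_1$, let $y_t\in\mathbb R^n$ have entries $(Y_{jt}-C_{jt}(1))/\sigma_j$, computed with the benchmark parameters. Under $\mathbb P_0$, the $y_t$ are independent $N(0,I)$ vectors and are independent of the remaining data.

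Our alternatives change only the law of the $y_t$. Adding a vector $w_t$ to the mean of $y_t$ changes $\tau^*_{it}$ by $\sigma_iw_{it}$. Any $w_t$ in the range of $P$ can be produced by changing $f_t(1)$. If $n\le r$, every $w_t$ is allowed, because every $n\times m$ matrix has rank at most $r$.

### B.1 Proof of Proposition 3.1

(a) Take $w_t=\zeta_te_i$ with independent $\zeta_t\sim N(0,1/2)$, and halve unit $i$'s post-treatment error variance. The resulting mixture gives the data the law $\mathbb P_0$. The posterior variance of $\tau^*_{it}$ is $\sigma_i^2/4$. Apply Lemma 2.

(b) Fix $x_1>x$. Let $J=J(P,e_i)$, $B=B(P,e_i)$ and $\theta=x_1\{2/(mG_i)\}^{1/2}$. By Lemma 1, $\|J\|_F\lesssim h_i\le G_i^{1/2}$, so $\|\theta J\|_F=O(m^{-1/2})$.

Draw the $w_t$ independently from $N(0,\theta J)$. Give unit $j$ the post-treatment error variance $\sigma_j^2(1-\theta J_{jj})$. For large $m$, this defines a mixture $\mathbb Q$ of models in $\mathcal P_N$. Under $\mathbb Q$, the $y_t$ are independent $N(0,I+\theta B)$.

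Given the data, the $\tau^*_{it}$ are independent normal with variance

$$\nu=\sigma_i^2\{\theta J_{ii}-\theta^2e_i'J(I+\theta B)^{-1}Je_i\}=\sigma_i^2x_1s\,\{1+o(1)\}. \tag{B.1}$$

Here we used $\|Je_i\|^2\le\|J\|J_{ii}$ and $\theta J_{ii}=\theta G_i=x_1s$. By Lemma 2, the event $\mathcal E=\{\tilde R^2\le x\sigma_i^2s\}$ satisfies $\limsup\mathbb Q(\mathcal E)\le\delta$.

The eigenvalues $\mu_k$ of $\theta B$ satisfy $m\sum_k\mu_k^2=2x_1^2$, so $\max_k|\mu_k|\to0$. Under $\mathbb P_0$,

$$\log\frac{d\mathbb Q}{d\mathbb P_0}=\frac12\sum_{t,k}\Big\{\frac{\mu_k}{1+\mu_k}Z_{tk}^2-\log(1+\mu_k)\Big\},$$

where the $Z_{tk}$ are independent standard normal. By Lyapunov's theorem, this converges in distribution to $N(-x_1^2/2,x_1^2)$. By Le Cam's third lemma, its limit under $\mathbb Q$ is $N(x_1^2/2,x_1^2)$. The Neyman–Pearson lemma now gives $\limsup\mathbb P_0(\mathcal E)\le\Phi(x_1-z_{1-\delta})$. Let $x_1\downarrow x$. ∎

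For Remark 1, leave the variances unchanged and replace both $J$ and $B$ by $Pe_ie_i'P$. Its $(i,i)$ entry and its squared Frobenius norm both equal $h_i^2$, so the same argument applies.

### B.2 Proof of Proposition 3.2

(a) Let $\bar L$ be the average length. Choose $x_1\to0$ so slowly that $\bar L=o_p(\sqrt{x_1s})$ under $\mathbb P_0$, and form the mixture $\mathbb Q$ above. Its Kullback–Leibler divergence from $\mathbb P_0$ is $O(m\sum_k\mu_k^2)=o(1)$. The total variation distance therefore tends to zero, and $\bar L=o_p(\sqrt\nu)$ under $\mathbb Q$ by (B.1).

The posterior density of each $\tau^*_{it}$ is at most $(2\pi\nu)^{-1/2}$. Hence the average coverage under $\mathbb Q$ is at most

$$\mathbb E_{\mathbb Q}\min\{1,\bar L/\sqrt{2\pi\nu}\}\to0.$$

Some model in the mixture has average coverage no larger than this.

(b) Perturb only the given date, with $w_t=\zeta Pe_i/\sqrt{h_i}$ and $\zeta\sim N(0,x_1)$. If $x_1\to0$, the total variation distance from $\mathbb P_0$ tends to zero. The posterior variance of $\tau^*_{it}$ is $\sigma_i^2h_ix_1/(1+x_1)$, and $h_i\asymp1/n$. Let $x_1\to0$ slowly and argue as in (a). ∎

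## Appendix C. Proofs of Propositions 4.1 and 4.2

Let $H$ be the projection in $\mathbb R^m$ onto the post-treatment values of $(1,\hat f_t)$. If its rank is below $r+1$, enlarge it using the control data only. Let $C_j(d)$ and $\varepsilon_j$ denote post-treatment vectors, and set

$$u_j=(I-H)C_j(1),\qquad \rho_j=\|u_j\|_T,\qquad v_j=\sigma_j^2+\rho_j^2.$$

Let $X$ have rows $x_t'$, with pre- and post-treatment blocks $X_0$ and $X_1$.

### C.1 The First Stage

**Lemma 3** (Error of the center). *Under (2.1) and Assumptions A.1 and A.2, and for arbitrary $C_j(1)$,*

$$\|(I-H)X_1\|=O_p(b\sqrt m),\qquad \|\hat\tau-\tau^*+u_i\|_T=O_p(b).$$

*Proof.* Let $\Lambda_c$ and $E_c$ be the control loadings and errors. Independence across units gives

$$\mathbb E\|\Lambda_c'E_c\|_F^2\lesssim n_1T,\qquad \mathbb E\|E_c'E_c-\mathbb EE_c'E_c\|_F^2\lesssim n_1T^2,\qquad \|\mathbb EE_c'E_c\|\lesssim n_1.$$

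Divide the $T\times T$ Gram matrix of the demeaned controls by $n_1T$. It differs from its rank-$r$ signal part by $O_p(n_1^{-1/2}+T^{-1})$ in norm. The nonzero signal eigenvalues are at least $M^{-2}$.

Let $\tilde X$ be the projection of $X$ onto the full-sample span of $(1,\hat f_t)$. The Davis–Kahan theorem gives $\|\tilde X-X\|=O_p(b\sqrt T)$. Hence, wpa1, each $\tilde X_d$ spans the regressors in its block, and the eigenvalues of $\tilde X_d'\tilde X_d/T_d$ are bounded away from zero and infinity. The first claim follows from $(I-H)\tilde X_1=0$.

Put $\vartheta=(a_i(0),\lambda_i(0)')'$. The coefficient in the pre-treatment regression on $\tilde X_0$ satisfies

$$\hat\vartheta-\vartheta=(\tilde X_0'\tilde X_0)^{-1}\tilde X_0'\{(X_0-\tilde X_0)\vartheta+\varepsilon_i^{\rm pre}\}=O_p(b),$$

because $\varepsilon_i^{\rm pre}$ is independent of $\tilde X$. Finally,

$$\hat\tau-\tau^*+u_i=H\varepsilon_i-(\tilde X_1\hat\vartheta-X_1\vartheta),$$

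and $\mathbb E\|H\varepsilon_i\|_T^2\le M(r+1)/m$. ∎

### C.2 Expansion of the Quadratic Statistic

We now condition on the controls, so that $H$ is nonrandom. The conclusions below hold along every sequence of models and projections. They are therefore uniform and can be integrated over the controls.

Let $V$ be an $m\times r$ orthonormal basis of the part of the range of $H$ orthogonal to $\mathbf 1$. Define matrices $U$, $E$ and $\Gamma_*$ whose $j$th rows are, respectively,

$$u_j'/\sqrt{v_j},\qquad \varepsilon_j'/\sqrt{v_j},\qquad C_j(1)'V/\sqrt{mv_j}.$$

Let $P_*$ project onto the columns of $\Gamma_*$, with leverages $h_{*j}$. Put $S=UU'/m$.

Both $V'$ and $I-H$ annihilate constants. The columns of $U$ and $\Gamma_*$ therefore lie in the column space of the $n\times r$ matrix with rows $\lambda_j(1)'/\sqrt{v_j}$. Consequently,

$$\operatorname{rank}\Gamma_*=r\quad\Longrightarrow\quad S=P_*SP_*. \tag{C.1}$$

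This is where the number of treated factors is used. When $\Gamma_*$ satisfies $\mathrm R(\kappa/2)$, define

$$B_*=B(P_*,e_i+\eta\mathbf 1/n),\qquad s_*=(2/m)^{1/2}\|B_*\|_F,\qquad \xi=\langle B_*,EE'\rangle/m.$$

**Lemma 4** (Uniform expansion). *Under (2.1), the following hold along any sequence in $\mathcal P$.*

*(a) $\hat v_i/v_i=1+O_p(m^{-1/2})$. This part holds for arbitrary $C_i(1)$.*

*(b) If $\Gamma_*$ violates $\mathrm R(\kappa/2)$ throughout the sequence, the check in Step 3 fails wpa1. If it satisfies $\mathrm R(3\kappa/2)$, the check passes wpa1.*

*(c) If $\Gamma_*$ satisfies $\mathrm R(\kappa/2)$, then $s_*\asymp n^{-1}m^{-1/2}$, $\hat s/s_*\to_p1$, and*

$$\hat q=\frac{\rho_i^2}{\hat v_i}+\{1+o_p(1)\}\frac{\eta\operatorname{tr}S}{n}+\xi+o_p(s_*)+O_p(m^{-1}). \tag{C.2}$$

*Proof.* *Residual variances.* Put $\omega_j=\|\varepsilon_j\|_T^2-\sigma_j^2$ and $\psi_j=\|H\varepsilon_j\|_T^2$. Then

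$$\hat v_j-v_j=2u_j'\varepsilon_j/m+\omega_j-\psi_j.$$

The first two terms have second moments at most $4M\rho_j^2/m$ and $M/m$. Since $0\le\psi_j\le\sigma_j^2+|\omega_j|$, we have $\psi_j^2\le2\sigma_j^2\psi_j+\omega_j^2$, whose mean is $O(1/m)$. Thus $\mathbb E(\hat v_j/v_j-1)^2\lesssim1/m$ for every $j$, which proves (a).

Let $D=\operatorname{diag}\{(v_j/\hat v_j)^{1/2}\}$. Since $n=o(m)$, a union bound gives $\|D-I\|=o_p(1)$. On the event $\max_j|\hat v_j/v_j-1|\le1/2$, we have $|D_{jj}-1|\le|\hat v_j/v_j-1|$. Hence, for any nonrandom matrix $W$,

$$\|(D-I)W\|_F=O_p(m^{-1/2})\|W\|_F. \tag{C.3}$$

*Loading space.* Up to a rotation on the right, $\hat\Gamma=D(\Gamma_*+EV/\sqrt m)$. Each row of $EV/\sqrt m$ has mean squared norm $O(1/m)$. The $r$th singular values therefore satisfy

$$\sigma_r(\hat\Gamma)=\{1+o_p(1)\}\sigma_r(\Gamma_*)+o_p(\sqrt n). \tag{C.4}$$

So the check fails wpa1 if $\sigma_r(\Gamma_*)^2<\kappa n/2$.

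Otherwise write $\Gamma_*=QL$, with $Q'Q=I_r$ and $\|L^{-1}\|\lesssim n^{-1/2}$. Then $\hat\Gamma L^{-1}=Q+\Xi$, where

$$\Xi=(D-I)Q+DEVL^{-1}/\sqrt m.$$

By (C.3), $\|\Xi\|_F=O_p(m^{-1/2})$. Row $i$ of $\Xi$ has norm $O_p(m^{-1/2})(h_{*i}^{1/2}+n^{-1/2})$. Orthonormalizing $Q+\Xi$ multiplies it on the right by $I_r+O_p(m^{-1/2})$. It follows that

$$\|\hat P-P_*\|_F=O_p(m^{-1/2}),\qquad \|(\hat P-P_*)e_i\|=O_p(m^{-1/2})(h_{*i}^{1/2}+n^{-1/2}). \tag{C.5}$$

Together, (C.4) and (C.5) prove (b).

*Weights.* Now assume $\mathrm R(\kappa/2)$. Lemma 1 gives $\|B_*\|_F\asymp1/n$. By (C.5) and Lemma 1(c), $\hat B$ is defined wpa1 and $\|\hat B-B_*\|_F=O_p(n^{-1}m^{-1/2})$. This proves the claims about $s_*$ and $\hat s$. By (C.3), the zero-diagonal matrix $\tilde B=D\hat BD$ also satisfies

$$\|\tilde B-B_*\|_F=O_p(n^{-1}m^{-1/2}). \tag{C.6}$$

The standardized residual matrix is $D\{U+E(I-H)\}$, so

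$$\hat q=\langle\tilde B,S\rangle+\frac2m\langle\tilde B,UE'\rangle+\frac1m\langle\tilde B,E(I-H)E'\rangle. \tag{C.7}$$

*First term.* By (C.1) and Lemma 1(a), $\langle B_*,S\rangle=S_{ii}+\eta\operatorname{tr}S/n$. By (C.6), replacing $B_*$ with $\tilde B$ adds $O_p(m^{-1/2})\operatorname{tr}S/n$. Also,

$$S_{ii}=\rho_i^2/v_i\le h_{*i}\operatorname{tr}S\lesssim\operatorname{tr}S/n.$$

So replacing $S_{ii}$ with $\rho_i^2/\hat v_i$ adds an error of the same order. Both errors are $o_p(1)\,\eta\operatorname{tr}S/n$.

*Second term.* The rows of $E$ are independent, with covariance matrices $\Sigma_j$ that satisfy $\|\Sigma_j\|\le M^2$ and $\operatorname{tr}\Sigma_j\le m$. Hence

$$\mathbb E\langle B_*,UE'\rangle^2\lesssim\|B_*U\|_F^2\lesssim\frac{m\operatorname{tr}S}{n^2},\qquad \mathbb E\|UE'\|_F^2\lesssim nm\operatorname{tr}S.$$

By (C.6) and $n\le m$, the second term of (C.7) is $O_p(n^{-1})(\operatorname{tr}S/m)^{1/2}$. Since

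$$(\operatorname{tr}S/m)^{1/2}\le m^{-3/8}\operatorname{tr}S+m^{-5/8},$$

this term is $o_p(1)\,\eta\operatorname{tr}S/n+o_p(s_*)$.

*Third term.* Let $E_j'$ be row $j$ of $E$, and let $\Pi$ be a nonrandom projection. For $j<k$, the variables $E_j'\Pi E_k$ have mean zero, are uncorrelated, and have variance at most $M^4\operatorname{rank}\Pi$.

Taking $\Pi=H$ gives $\langle B_*,EHE'\rangle/m=O_p(1/(nm))$. Taking $\Pi=I-H$ shows that the off-diagonal part of $E(I-H)E'/m$ has Frobenius norm $O_p(nm^{-1/2})$. By (C.6), the third term is $\xi+O_p(1/m)$. Adding the three terms proves (C.2). ∎

### C.3 Proof of Proposition 4.1

We first describe $\xi$. Its variance is

$$\operatorname{Var}\xi=\frac2{m^2}\sum_{j\ne k}B_{*jk}^2\operatorname{tr}(\Sigma_j\Sigma_k)\le M^2s_*^2. \tag{C.8}$$

In $\mathcal P_I$, we have $\Sigma_j=(\sigma_j^2/v_j)I$, so $\operatorname{Var}\xi\le s_*^2$. In that class, $m\xi$ is the sum of the independent variables

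$$\xi_t=2\sum_kE_{kt}\sum_{j<k}B_{*jk}E_{jt}.$$

For martingale differences $d_k$, Burkholder's inequality gives $\|\sum_kd_k\|_{L^4}^2\lesssim\sum_k\|d_k\|_{L^4}^2$. Applying it to the outer and then the inner sum yields $\mathbb E\xi_t^4\lesssim\|B_*\|_F^4$. By Lyapunov's theorem, along any subsequence on which $\operatorname{Var}\xi/s_*^2\to\varsigma^2$,

$$\xi/s_*\Rightarrow N(0,\varsigma^2),\qquad \varsigma\le1. \tag{C.9}$$

(a) By Lemma 3, $\|\hat\tau-\tau^*\|_T\le\rho_i+O_p(b)$. By Lemma 4(a), $\hat v_i\ge1/(2M)$ wpa1 and $\rho_i\le\hat v_i^{1/2}\{1+O_p(b)\}$. Since $\ell\to\infty$, the probability that the check fails and the ball misses $\tau^*$ tends to zero.

By Lemma 4(b), it remains to consider sequences on which $\Gamma_*$ satisfies $\mathrm R(\kappa/2)$. Fix $\epsilon\in(0,z)$. The second term in (C.2) is nonnegative wpa1. On the event $\{\xi\ge-(z-\epsilon)s_*\}$, apart from a set of vanishing probability, we therefore have

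$$\rho_i^2/\hat v_i\le(\hat q+z\hat s)_++O_p(1/m).$$

After taking square roots, the term $\ell b$ absorbs both this remainder and the one from Lemma 3. So noncoverage has probability at most $\Pr\{\xi<-(z-\epsilon)s_*\}+o(1)$.

In $\mathcal P_I$, the limit superior is at most $\Phi(-z+\epsilon)$ by (C.9). In $\mathcal P$, it is at most $M^2/(z-\epsilon)^2$ by (C.8). Let $\epsilon\downarrow0$.

(b) In a regular affine model, Lemma 3 gives $\max_j\rho_j=O_p(b)$. Hence $\operatorname{tr}S/n=O_p(b^2)$, and $D_0=\operatorname{diag}(\sigma_j/\sqrt{v_j})$ satisfies $\|D_0-I\|=O_p(b^2)$.

Let $\bar F$ be the demeaned post-treatment matrix of untreated factors. Then $\Gamma_*=D_0\Gamma L_0$, where $L_0=\Sigma_f^{-1/2}\bar F'V/\sqrt m$ and

$$L_0L_0'=I-\Sigma_f^{-1/2}\bar F'(I-H)\bar F\,\Sigma_f^{-1/2}/m=I+O_p(b^2).$$

As in the proof of (C.5), $\|P_*-P\|_F+\sqrt n\|(P_*-P)e_i\|=O_p(b^2)$. Thus $\Gamma_*$ satisfies $\mathrm R(3\kappa/2)$ wpa1, and the check passes wpa1. Lemma 1(c) gives $s_*/s\to_p1$. We conclude that

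$$\hat q=\xi+o_p(s)+O_p(b^2),\qquad \hat s/s\to_p1,\qquad \hat v_i/\sigma_i^2\to_p1. \tag{C.10}$$

By (C.8), $\xi=O_p(s)$, and (b) follows. This part holds for every $\ell\ge1$.

(c) Here $\min_j\sigma_j^2/v_j\to_p1$, so (C.9) holds with $\varsigma=1$. Substitute (C.10) into (4.2) and use $\ell^2b^2=o(s)$. ∎

### C.4 Proof of Proposition 4.2

For regular loadings, the stated condition is equivalent to $s=O(b^2)$.

If it fails, then $b^2/s\to0$ along a subsequence. A radius of order $O_p(b)$ would give $\mathbb P_0(\tilde R^2\le\sigma_i^2s)\to1$ along that subsequence. This contradicts Proposition 3.1(b).

If it holds, choose $\kappa$ so that the benchmark satisfies $\mathrm R(2\kappa)$, and take $z=M\sqrt{2/\delta}$. For every $\ell\to\infty$, Proposition 4.1(a) gives limiting uniform coverage at least $1-\delta/2$ over $\mathcal P$.

Some constant $\ell$ then gives limiting uniform coverage at least $1-\delta$. Otherwise we could choose increasing sample sizes at which the worst-case coverage with $\ell=1,2,\dots$ is below $1-\delta$, a contradiction. For this constant, the proof of Proposition 4.1(b) gives $\hat R=O_p(b)$. ∎

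## Appendix D. Proof of Proposition 5.1

Put $\varphi=\sqrt{n/m}$, so that $R_K^2=\sigma_i^2K\varphi/n$. The assumptions give $\varphi\to0$, $\sqrt{(\log n)/m}=o(\varphi)$ and $b^2=o(\varphi/n)$.

### D.1 The Upper Bound

Choose constants with $1<\beta<c_1^2<c^2$ and $2<\mu<\beta+1/\beta$. Center the ball at $\hat\tau$ and set

$$\tilde R=\begin{cases}c_1(K\hat v_i)^{1/2}(nm)^{-1/4},&\text{if }\lambda_{\max}(\hat\Omega)\le1+\mu\varphi,\\[2pt] 2\hat v_i^{1/2},&\text{otherwise.}\end{cases}$$

By Lemmas 3 and 4(a), the second radius exceeds $\|\hat\tau-\tau^*\|_T$ wpa1.

Condition on $H$. In this proof, let $U$ and $E$ have rows $u_j'/\sigma_j$ and $\varepsilon_j'/\sigma_j$. Put $\theta=\|U\|^2/m$ and $\mathcal Y=U+E(I-H)$.

We have $U=U_0+W(I-H)$, where $W$ has columns $w_t$ and $U_0$ comes from the affine part. By Lemma 3, we may restrict attention to projections $H$ for which the rows of $U_0$ have $\|\cdot\|_T$-norm $o(\sqrt{\varphi/n})$, uniformly. The leverage bound shows that each row of $W(I-H)$ has Euclidean norm at most $\sqrt{K/n}\,(\|U\|+\|U_0\|)$. Therefore

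$$\max_j\rho_j/\sigma_j\le\sqrt{K\theta/n}+o(\sqrt{\varphi/n}). \tag{D.1}$$

Gaussian concentration of the row norms and a union bound give

$$\max_j\Big|\|\mathcal Y_j\|_T-(1+\rho_j^2/\sigma_j^2)^{1/2}\Big|=o_p(\varphi). \tag{D.2}$$

Also,

$$\frac{\|\mathcal Y\|^2/m}{\max_j\|\mathcal Y_j\|_T^2}\le\lambda_{\max}(\hat\Omega)\le\frac{\|\mathcal Y\|^2/m}{\min_j\|\mathcal Y_j\|_T^2}. \tag{D.3}$$

*Coverage.* If $\theta\le\beta\varphi$, then (D.1) and Lemma 3 bound the error by $\{\sqrt\beta+o_p(1)\}R_K$. Either radius then covers wpa1. It remains to show that the second radius is selected wpa1 when $\theta/\varphi\to\beta_1\in[\beta,\infty]$.

Express $\mathcal Y$ in orthonormal bases of $\mathbb R^n$ and of the range of $I-H$ that begin with the singular vectors of $U$. The rank of $U$ is at most $K+r$. Delete the rows belonging to its other nonzero singular values. What remains is $\sqrt{m\theta}\,e_1e_1'$ plus an $n'\times m'$ standard normal matrix, where $n-n'$ and $m-m'$ are bounded.

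Suppose that $\beta_1=\infty$. The first row of this matrix, together with (D.1)–(D.3), gives

$$\lambda_{\max}(\hat\Omega)\ge\frac{1+\theta}{1+2K\theta/n}\{1-o_p(\varphi)\}.$$

The fraction increases in $\theta$ when $n>2K$. Evaluating it at $\theta=(\mu+1)\varphi$ shows that the threshold is exceeded wpa1.

Suppose that $\beta_1<\infty$. We bidiagonalize the matrix by alternating column and row rotations, starting with the first row, as in Bloemendal and Virág (2013). The first diagonal entry is the norm of the first row. By rotation invariance, the later diagonal entries are $\chi_{m'-1},\chi_{m'-2},\dots$, and the subdiagonal entries are $\chi_{n'-1},\chi_{n'-2},\dots$.

Let $\mathcal G$ be the Gram matrix of its rows. For fixed $k$, the leading $k\times k$ block of $(\mathcal G/m-I)/\varphi$ converges in probability to a tridiagonal matrix. The limit has diagonal $(\beta_1,0,\dots,0)$ and ones next to the diagonal. Its Rayleigh quotient at $(1,\beta_1^{-1},\dots,\beta_1^{1-k})$ tends to $\beta_1+1/\beta_1>\mu$ as $k\to\infty$. The denominators in (D.3) are $1+o_p(\varphi)$, so the threshold is again exceeded wpa1.

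*Size.* If $W=0$, then $\theta=o(\varphi)$ and $U$ has rank at most $r$. Hence $\|UE'\|_F/m=O_p(\varphi\sqrt\theta)$. The standard bound for a normal matrix gives $\|E\|\le\sqrt m+\sqrt n+O_p(1)$ (Davidson and Szarek, 2001). Expanding $\mathcal Y\mathcal Y'$ yields

$$\|\mathcal Y\|^2/m\le1+2\varphi+o_p(\varphi).$$

By (D.2) and (D.3), the first radius is selected wpa1. Since $\hat v_i/\sigma_i^2\to_p1$, it is at most $cR_K$ wpa1.

### D.2 The Lower Bound

Let $\mathbb P_0$ be the given sequence with $w_t\equiv0$. Choose $\beta\in(c^2,1)$ and put $\theta=\beta\varphi$. Draw a unit vector $g$ with $g_i=\sqrt{K/n}$ and

$$g_j=\pm\Big(\frac{1-K/n}{n-1}\Big)^{1/2},\qquad j\ne i,$$

using independent fair signs. Its span has leverages at most $K/n$. Set $w_t=g\zeta_t$ with independent $\zeta_t\sim N(0,\theta)$, and call the mixture $\mathbb Q$.

Given the data and $g$, the posterior variance of $\tau^*_{it}$ is $\beta R_K^2/(1+\theta)$. Lemma 2 gives

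$$\limsup\mathbb Q(\tilde R\le cR_K)\le\delta. \tag{D.4}$$

Let $\tilde g$ be an independent copy of $g$. Integrating the normal densities gives

$$\mathbb E_0\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2=\mathbb E\{1-\theta^2(g'\tilde g)^2\}^{-m/2}\le\mathbb E\exp\Big\{\frac{\beta^2n(g'\tilde g)^2}{2(1-\theta^2)}\Big\}.$$

Now $\sqrt n\,g'\tilde g=K/\sqrt n+\Upsilon$, where $\Upsilon$ is a weighted sum of independent signs with variance at most one. Such a sum satisfies $\mathbb E\exp(a\Upsilon^2/2)\le(1-a)^{-1/2}$ for $0\le a<1$. Since $\beta<1$, the second moment above is bounded.

By the Cauchy–Schwarz inequality, $\mathbb P_0(\tilde R>cR_K)\to0$ would imply $\mathbb Q(\tilde R>cR_K)\to0$. This contradicts (D.4). ∎
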